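# Testing Whether a Menu Is Optimal: Separation, Bunching and Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells through a menu of quantities and prices and observes $n$ consumer types drawn from an unknown distribution. How much profit can the menu be losing before a test can tell that it is not optimal? In the Mussa–Rosen model with strictly convex costs, we determine this detection threshold for every rationalizable menu, up to logarithmic factors and with no regularity assumption on the distribution. For smooth separating tariffs its exact order is $n^{-4/5}$. For a menu of $k$ evenly spaced items, it is about $k/n$ up to $k=n^{1/3}$, then $(kn)^{-1/2}$ up to $k=n^{3/5}$, and $n^{-4/5}$ thereafter. Menus of intermediate length are therefore the hardest to audit.

**Keywords:** Nonlinear pricing; Hypothesis testing; Regret; Bunching; Minimax rates.

**JEL Classifications:** D82; D42; C12; C14.

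## 1. Introduction

A firm that commissions market research usually has a price list already. Before replacing it, the firm will want to know whether the data show anything wrong with it. An economist who infers demand from an observed tariff has the same interest, since the inference presumes that the tariff maximizes profit.

Gonçalves and Furtado (2024) develop tools for questions of this kind. They propose estimating, from a sample of types, the *regret* of any given menu: the difference between optimal profit and the profit that the menu earns. Their finite-sample bounds detect regret of order $n^{-1/2}$. Their normal approximation, however, has zero variance when the menu is optimal. It therefore leaves open how well one can test the most basic hypothesis about regret, namely that it is zero.

This paper answers that question for the model of Mussa and Rosen (1978). We define the *detection threshold* of a menu as the smallest regret that some test can reliably distinguish from zero. Our main result determines it, up to logarithmic factors, as the sum of $1/n$ and two quantities computed from the menu and the cost function. The first measures the loss from small errors in how consumers are spread across items. The second measures the loss that can be hidden inside groups of consumers who buy the same item.

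Two consequences stand out. First, every separating menu can be audited at the rate $n^{-4/5}$, and for smooth tariffs no test does better. The type distribution need not be smooth, or even have a density. By contrast, comparing estimated regret with a fixed critical value cannot improve on $n^{-2/3}$ for the textbook tariff.

Second, the difficulty of an audit is not monotone in the length of the menu. Up to logarithmic factors, detecting regret $\varepsilon$ in an evenly spaced menu with $k$ items requires the following sample sizes.

| Number of items | Observations necessary and sufficient |
|---|---|
| $k\le \varepsilon^{-1/2}$ | $k/\varepsilon$ |
| $\varepsilon^{-1/2}\le k\le \varepsilon^{-3/4}$ | $1/(k\varepsilon^{2})$ |
| $k\ge \varepsilon^{-3/4}$ | $\varepsilon^{-5/4}$ |

The peak, $\varepsilon^{-3/2}$, is also the worst case over all rationalizable menus. The hump is caused by bunching. Optimality imposes equalities on demand where types are separated, but only inequalities where they are pooled, and inequalities are harder to test.

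### 1.1. Related Literature

The closest paper is Gonçalves and Furtado (2024), from which we take the sampling model and the idea of inference on a fixed menu's regret. They work in the more general environment of Maskin and Riley (1984) and do not study lower bounds for tests.

Most work on pricing from samples concerns choosing a mechanism. Examples include Cole and Roughgarden (2014), Huang, Mansour and Roughgarden (2018), Hanneke et al. (2026), and, for menus combined with information design, Balcan, Pagare and Singh (2026). Xie, Zhu and Shishkin (2023) show that $n^{-2/3}$ is the minimax regret for learning one price under smoothness and concavity. Milionis and Pires (2026) test a given mechanism, but for incentive compatibility. We know of no earlier minimax rates for testing a menu's optimality.

Our economic tools are classical. They are the unit-by-unit view of a tariff (Goldman, Leland and Sibley 1984; Wilson 1993), revenue curves and ironing (Myerson 1981; Bulow and Roberts 1989), and the recovery of demand from an optimal tariff, as in Luo, Perrigne and Vuong (2018).

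On the statistical side, chi-square tests and random-sign lower bounds are due to Ingster (1987), who obtains the squared separation rate $n^{-4/5}$ for densities with one derivative. Lepski and Spokoiny (1999) use multiscale tests against irregular alternatives. Valiant and Valiant (2017) and Balakrishnan and Wasserman (2019) obtain rates that depend on the particular null distribution, and Wei, Wainwright and Guntuboyina (2019) study tests over convex cones. Juditsky and Nemirovski (2002) showed by matching moments that testing many inequalities can be nearly as hard as estimation; see also Blanchard, Carpentier and Gutzeit (2018). We use their priors, and adaptive partitions in the manner of Birman and Solomyak (1967).

In that literature the alternative is separated from the null in a norm. Here it is separated by forgone profit, and our contribution is to find which departures from the null are both costly and hard to see.

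Section 2 states the problem. Section 3 describes the distributions for which a menu is optimal. Section 4 contains the main results, and Section 5 compares them with tests based on estimated regret. Section 6 concludes. Longer proofs are in the Appendix.

## 2. Setup

A consumer of type $\theta\in[0,1]$ who pays $p$ for quantity $x\in X=[0,\bar x]$ has utility $\theta x-p$. The cost function $c$ is twice continuously differentiable, with $c(0)=0$ and $c''>0$ on $X$. Marginal costs range over
$$Z=[z_0,z_1]:=[c'(0),c'(\bar x)]\subseteq[0,1].$$

A menu is a compact set $M\subset X\times\mathbb R_+$ containing $(0,0)$. Consumers break ties in favor of the firm. For a distribution $F$ on $[0,1]$, let $\pi(M,F)$ be expected profit, $\Pi(F)=\sup_M\pi(M,F)$ optimal profit, and $R(M,F)=\Pi(F)-\pi(M,F)$ regret. Given $M$, we call $F$ *null* if $R(M,F)=0$.

The firm knows $M$ and $c$ and observes $n$ independent draws from $F$. Tests may be randomized.

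**Definition 1.** The *detection threshold* $\rho_n(M)$ is the infimum of all $\varepsilon>0$ for which some test rejects with probability at most $0.1$ under every null $F$, and with probability at least $0.9$ under every $F$ with $R(M,F)\ge\varepsilon$.

Equivalently, $\rho_n(M)$ is the smallest regret guarantee that a uniformly valid 90% upper confidence bound can deliver, with probability $0.9$, whenever the menu is optimal.

We consider menus for which optimality is possible in a market where every unit is worth selling.

**Definition 2.** A menu is *rationalizable* if it is optimal for some distribution $F$ with $\max\operatorname{supp}F\ge z_1$.

This restricts the menu only. The true distribution is arbitrary.

Throughout, $L=\log(en)$, $|I|$ is the length of an interval, and $\delta_\theta$ is a point mass. Unless stated otherwise, constants denoted by $C$ or implicit in $\lesssim$ and $\asymp$ depend only on $c$.

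## 3. Rationalizable Menus

In this section we write regret as an integral over units and then describe the null hypothesis.

### 3.1. Pricing Unit by Unit

Label unit $x$ by its marginal cost $z=c'(x)$. Its *marginal price* $t(z)$ is the left derivative at $x$ of the lower convex envelope of $M$. Set $t(z_0)=t(z_0+)$, and set $t=\infty$ for units beyond the largest quantity offered. Then $t$ is nondecreasing and left-continuous. Define
$$D_F(p)=F([p,1]),\qquad V_F(z)=\max_{p\in[0,1]}(p-z)D_F(p),\qquad r_F(z)=V_F(z)-(t(z)-z)D_F(t(z)).$$

**Lemma 1.** *Let $M$ be rationalizable. Then $z\le t(z)\le1$ on $Z$, and $t(z)-z$ is bounded away from zero on $[z_0,z']$ for each $z'<z_1$. For every $F$,*
$$R(M,F)=\int_X r_F(c'(x))\,dx\asymp\int_Z r_F(z)\,dz .$$

*Proof.* Under any menu, chosen items lie on the convex envelope, and type $\theta$ buys unit $z$ only if $t(z)\le\theta$. The expected profit on unit $z$ is thus at most $(t(z)-z)_+D_F(t(z))\le V_F(z)$. If $t(z)\ge z$ throughout, the tie-breaking rule makes the first bound an equality.

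By increasing differences, the largest maximizer in $V_F(z)$ is nondecreasing in $z$. It is also at least $z$. Using these maximizers as marginal prices shows that $\Pi(F)=\int_XV_F(c'(x))\,dx$.

If $G$ rationalizes $M$, then $V_G>0$ on $[z_0,z_1)$. Optimality gives $z+V_G(z)\le t(z)\le1$ almost everywhere, and hence everywhere by one-sided continuity. All the claims follow. ∎

### 3.2. The Null Hypothesis

From now on $M$ is rationalizable. Let $a=t(z_0)$ and $b=t(z_1)$. For $\theta\in[a,b]$, let $z_M(\theta)=\max\{z:t(z)\le\theta\}$ be the last unit that $\theta$ buys, and put
$$Q(\theta)=\exp\left(-\int_a^\theta\frac{dy}{y-z_M(y)}\right).$$
By Lemma 1 the integrand is locally bounded on $[a,b)$. Hence $Q$ is a continuous decreasing bijection from $[a,b]$ onto $K=[Q(b),1]$. The *reference distribution* $F_M$ is the distribution on $[a,b]$ with demand $Q$. It has an atom of size $Q(b)\ge0$ at $b$.

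We identify a type with its *rank* $q=Q(\theta)$. Let $p=Q^{-1}$, and write
$$\zeta(q)=z_M(p(q)),\qquad w(q)=p(q)-\zeta(q),\qquad s(z)=Q(t(z)).$$
Thus $w(q)$ is the markup at rank $q$, and $s(z)$ is the rank of the marginal buyer of unit $z$.

The function $p$ is absolutely continuous, with $p'(q)=-w(q)/q$. The revenue curve $qp(q)$ therefore has the nonincreasing derivative $\zeta$. Under $F_M$, the loss from selling unit $z$ at price $p(q)$ instead of $t(z)$ is
$$g(z,q):=s(z)(t(z)-z)-q(p(q)-z)=\int_{\min\{q,s(z)\}}^{\max\{q,s(z)\}}|\zeta(u)-z|\,du\ \ge0. \tag{1}$$
In particular, $F_M$ is null. The set $\mathcal G=\{(q,z):g(z,q)=0\}$ is the graph of $\zeta$ with its jumps filled in, a continuous monotone curve from $(1,z_0)$ to $(Q(b),z_1)$.

Let $T\subseteq K$ be the closure of the range of $s$. It contains both endpoints of $K$. The components of $K\setminus T$ are the *pools*. Types in a pool buy the same item, so $\zeta$ is constant there, and so is $qw(q)$. With $d(q)=\operatorname{dist}(q,T)$, equation (1) gives
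$$g(z,q)\ge d(q)\,|\zeta(q)-z|. \tag{2}$$

For $F$ supported on $[a,b]$, define excess demand by $H_F(q)=D_F(p(q))-q$. Only prices in $[a,b]$ need be considered for such $F$, so
$$r_F(z)=\max_{q\in K}\big\{(p(q)-z)H_F(q)-g(z,q)\big\}-(t(z)-z)H_F(s(z)). \tag{3}$$
The maximum is attained at some $q$ with $p(q)\ge z$.

**Lemma 2.** *(i) If $F$ is supported on $[a,b]$, and $H_F\le0$ with equality on $T$, then $F$ is null.*

*(ii) If $F$ is any null distribution and $\lambda=D_F(a)$, then $D_F(p(q))\le\lambda q$ on $K$, with equality on $T$. Moreover, $r_F(z)=0$ for every $z\in Z$.*

*Proof.* Part (i) follows from (3).

For (ii), $V_F$ is convex and Lipschitz. For almost every $z$, the line $y\mapsto(t(z)-y)D_F(t(z))$ supports it at $z$, so $V_F'(z)=-V_F(z)/(t(z)-z)$. The function $V_{F_M}$ solves the same linear equation and is positive at $z_0$. Hence $V_F=\lambda V_{F_M}$ for some $\lambda\ge0$, and $D_F(t(z))=\lambda s(z)$ almost everywhere.

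For $q>Q(b)$ we have $w(q)>0$ and
$$w(q)D_F(p(q))\le V_F(\zeta(q))=\lambda w(q)q .$$
This gives the inequality, which extends to $q=Q(b)$ by left-continuity of $D_F$. Since $D_F$ is upper semicontinuous, the set where equality holds is closed. It contains a dense subset of $T$, hence all of $T$. Taking $q=1$ identifies $\lambda$, and taking $q=s(z)$ gives $r_F(z)=0$. ∎

Optimality thus determines demand on $T$ up to scale, while inside the pools it only caps demand.

## 4. Testing and Regret

### 4.1. The Detection Threshold

A *cell* is the smallest rectangle $I\times J\subseteq K\times Z$ containing an arc of $\mathcal G$. Its width is $h=|I|$, its height is $\ell=|J|$, and its markup is $m=\min_{I\times J}(p(q)-z)$. Define
$$A_n(M)=\sup\Big\{\sum_jh_j\ell_j^2\ :\ \sum_j\big(h_j\ell_j^2/m_j^2\big)^2\le n^{-2}\Big\}.$$
The supremum is over finite families of cells that come from non-overlapping arcs and satisfy $h_j>0$ and $0<8\ell_j\le m_j$. The empty family is allowed.

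To interpret $A_n$, consider moving just enough probability within cell $j$ to create a gain of order $h_j\ell_j^2$. This changes the distribution by order $h_j\ell_j^2/m_j^2$ in chi-square divergence. The constraint says that the changes cannot be detected jointly when their directions are unknown.

Next, define
$$B_n(M)=\int_Z\sup_{q\in K}\Big[w(q)\sqrt{d(q)/n}-g(z,q)\Big]\,dz .$$
Here $\sqrt{d(q)/n}$ is the order of the sampling error in the mass between $q$ and the nearest edge of its pool. So $B_n$ measures the gain from repricing if demand exceeded its cap by one standard error throughout every pool.

**Theorem 1.** *For every rationalizable menu $M$ and every $n\ge1$,*
$$A_n(M)+\frac{B_n(M)}{L^4}+\frac1n\ \lesssim\ \rho_n(M)\ \lesssim\ L\big(A_n(M)+B_n(M)\big)+\frac{L^2}{n}.$$

The proof is in Appendices A–C. The test has two parts. The first checks that the empirical mass of every interval is compatible with a single null distribution. The second computes chi-square statistics on successive refinements of a partition adapted to the menu. Its critical values grow with the refinement, but fine oscillations of demand matter less for profit, and the latter effect dominates. This is why the distribution need not be smooth.

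Both quantities have simple upper bounds.

**Proposition 1.** *For every rationalizable menu:*

*(i) $A_n\le n^{-4/5}$, and $A_n\le\sqrt{2k}/n$ if the menu has $k$ items besides $(0,0)$;*

*(ii) if at most $k$ pools are longer than $\bar h\ge0$, then $B_n\lesssim\sqrt{\bar h/n}+kL/n$;*

*(iii) $\rho_n\lesssim L^2n^{-2/3}$, and $\rho_n\lesssim L^2k/n$ if the menu has $k$ items besides $(0,0)$.*

*Proof.* (i) Put $y_j=h_j\ell_j^2$. Since $m_j\le1$, we have $\sum y_j^2\le n^{-2}$. Hölder's inequality gives $\sum y_j^{1/3}\le(\sum h_j)^{1/3}(\sum\ell_j)^{2/3}\le1$, and then
$$\sum y_j\le\Big(\sum y_j^{1/3}\Big)^{3/5}\Big(\sum y_j^2\Big)^{2/5}\le n^{-4/5}.$$
With $k$ items, $\mathcal G$ is a staircase with at most $2k$ corners. Each arc in the family has a corner in its interior, so there are at most $2k$ cells. Apply Cauchy–Schwarz.

(ii) Short pools contribute at most $\sqrt{\bar h/n}$ to the integrand. By (2), a pool on which $\zeta=\zeta_j$ contributes at most $\min\{1,1/(4n|z-\zeta_j|)\}$, whose integral is $\lesssim L/n$.

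(iii) Combine Theorem 1 with (i) and (ii), taking $\bar h=n^{-1/3}$ and $\bar h=0$ respectively. ∎

### 4.2. Separating Menus

Call a menu *separating* if it has no pools, that is, if $t$ is continuous. In this case $B_n=0$ and the logarithms can be removed.

**Theorem 2.** *Every rationalizable menu satisfies $\rho_n(M)\lesssim n^{-4/5}+LB_n(M)$. In particular, $\rho_n(M)\lesssim n^{-4/5}$ uniformly over separating menus. Conversely, if $t$ has a continuous positive derivative on some interval, then $\liminf_n n^{4/5}\rho_n(M)>0$.*

*Proof.* The upper bound is proved in Appendix C. For the converse, let constants depend on $M$. Choose a compact subinterval of units on which $t(z)-z$ and $|s'(z)|$ are bounded above and away from zero, and cut it into $N$ equal parts. For large $N$, the resulting cells have $h_j\asymp\ell_j\asymp1/N$ and $m_j\asymp1$. The sum in the constraint is of order $N^{-5}$, so the family is feasible for some $N\asymp n^{2/5}$. Hence $A_n\gtrsim N^{-2}$, and Theorem 1 applies. ∎

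**Example 1.** Let $c(x)=x^2/2$ and $\bar x=1$. The optimal menu for uniformly distributed types is
$$M_\infty=\{(x,\ x/2+x^2/4):x\in[0,1]\}.$$
Here $t(z)=(1+z)/2$, the reference distribution is uniform on $[1/2,1]$, $p(q)=1-q/2$, and $\zeta(q)=1-q$. Theorem 2 gives $\rho_n(M_\infty)\asymp n^{-4/5}$. ∎

### 4.3. Finite Menus

Keep the cost function of Example 1, and let
$$M_k=\Big\{\Big(x,\ \frac x2+\frac{x^2}4+\frac{x}{4k}\Big):x=0,\frac1k,\dots,1\Big\}.$$
Its marginal price on the $j$th block of units is $t_j=\frac12+\frac j{2k}$. It is optimal when the types $t_1,\dots,t_k$ are equally likely, because raising the price of unit $z$ from $t_j$ to $t_{j+1}$ then changes profit by $(z-j/k)/k$. So $M_k$ is rationalizable.

**Theorem 3.** *Uniformly in $n,k\ge1$, we have $L^{-4}\psi(n,k)\lesssim\rho_n(M_k)\lesssim L^2\psi(n,k)$, where*
$$\psi(n,k)=\begin{cases}k/n,&k\le n^{1/3},\\ (kn)^{-1/2},&n^{1/3}\le k\le n^{3/5},\\ n^{-4/5},&k\ge n^{3/5}.\end{cases}$$

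*Proof.* From the definition of $Q$, we get $Q(t_{j+1})/Q(t_j)=(k-j)/(k-j+1)$, so $Q(t_j)=(k-j+1)/k$. There are $k-1$ pools, each of length $1/k$, with $\zeta=j/k$ on the $j$th. The upper bounds follow from Theorem 1 and Proposition 1.

For the lower bounds, the term $1/n$ in Theorem 1 covers bounded $n$ or $k$, so take both large. All marginal prices exceed $1/2$, so markups are at least $1/4$ for units $z\le1/4$.

At the midpoint $q_j$ of the $j$th pool, $d(q_j)=1/(2k)$, and $g(z,q_j)=|z-j/k|/(2k)$ for $|z-j/k|\le1/(2k)$. Summing over $j\le k/4$ gives
$$B_n\ge\Big\lfloor\frac k4\Big\rfloor\int_{|y|\le1/(2k)}\Big(\frac1{4\sqrt{2kn}}-\frac{|y|}{2k}\Big)_+dy\ \gtrsim\ \min\Big\{\frac kn,\frac1{\sqrt{kn}}\Big\}.$$

If $k\ge n^{3/5}$, choose a multiple $h$ of $1/k$ between $n^{-2/5}/8$ and $n^{-2/5}/4$. The curve $\mathcal G$ passes through $(1-j/k,j/k)$ for $0\le j<k$. It therefore has $\lfloor1/(4h)\rfloor$ non-overlapping arcs whose cells have width and height $h$ and markup at least $1/4$. They are feasible because $64h^5\le n^{-2}$. Hence $A_n\gtrsim n^{-4/5}$. ∎

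The three regimes have a simple explanation. Each pool can hide excess demand of about $(kn)^{-1/2}$. The firm could exploit it by adding an intermediate item, which reprices the units within about $\sqrt{k/n}$ of the pool's quantity. In a short menu these ranges of units are disjoint, and each pool hides a gain of $1/n$. Beyond $k=n^{1/3}$ they overlap, so further items only reduce what each pool can hide. Beyond $k=n^{3/5}$, errors across items dominate.

## 5. Comparison with Empirical Regret

Let $\hat F$ be the empirical distribution. The estimator of regret proposed by Gonçalves and Furtado is $R(M,\hat F)$. A natural test rejects when this estimate is large, but such a test does not attain the threshold.

**Proposition 2.** *Consider tests for $M_\infty$ that reject when $R(M_\infty,\hat F)$ exceeds a nonrandom critical value and that have size at most $0.1$. There is $\kappa_0>0$ such that, for all large $n$, every such test has power at most $1/2$ against some distribution with regret $\kappa_0n^{-2/3}$.*

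The proof is in Appendix D. The empirically optimal menu gains order $n^{-2/3}$ in sample by fitting noise, and the critical value must allow for this.

Our last example shows that the improvements over $n^{-1/2}$ depend on increasing marginal cost.

**Example 2.** Suppose instead that $c=0$ and $\bar x=1$, and let the menu offer one unit at price $1/2$. Let types $1$ and $1/2$ have probabilities $\frac12+\varepsilon$ and $\frac12-\varepsilon$. Regret is $\max\{\varepsilon,0\}$, so testing optimality includes testing whether a coin is fair. The detection threshold is therefore at least of order $n^{-1/2}$, and the finite-sample bound of Gonçalves and Furtado is sharp in their general model.

Optimal profit also has a kink at $\varepsilon=0$. Their Theorem 2, which asserts differentiability at every distribution, thus needs a qualification at ties. None of our results uses it. ∎

## 6. Concluding Remarks

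The amount of data needed to audit a menu can be read from the menu and the cost function. It is smallest for very short menus, larger for smooth tariffs, and largest for menus in between.

The chi-square statistics depend only on the items that consumers choose, so they can be computed from sales records. Elicited types enter only through the interval test, which looks inside pools and outside the range of marginal prices.

Three questions remain open. We have not determined the exact logarithmic factors in Theorems 1 and 3. We have not treated preferences that are nonseparable in type and quantity. Finally, our null hypothesis is exact optimality, and the thresholds for a test that must also accept menus with small positive regret remain to be found.

## Appendix

### Appendix A. Scaling Properties

Shortening an arc reduces $h\ell^2$ continuously to zero, without raising $\ell$ or lowering $m$. We call this *shrinking* the cell.

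For bounded $\omega:K\to\mathbb R_+$, put
$$\Gamma(\omega)=\int_Z\sup_{q\in K}[\omega(q)-g(z,q)]\,dz.$$
The integrand is nonnegative, and $B_n=\Gamma(\omega_n)$ with $\omega_n=w\sqrt{d/n}$.

**Lemma 3.** *For $\kappa\ge1$, $\Gamma(\kappa\omega)\le2\kappa^2\Gamma(\omega)$. For $1\le n'\le n$, we have $n'B_{n'}\le2nB_n$ and $n'A_{n'}\le nA_n$.*

*Proof.* The function $g(z,q)=V_{F_M}(z)-q(p(q)-z)$ is convex and continuous in $z$, and vanishes at $z=\zeta(q)$. For $y>0$, let $O_y$ be the relatively open set of $z$ where $\sup_q[\omega(q)-g(z,q)]>y$.

Suppose $\kappa\omega(q)-g(z,q)>\kappa y$. By convexity, the segment from $\zeta(q)$ to $\zeta(q)+(z-\zeta(q))/\kappa$ lies in $O_y$. Hence $z$ lies in the concentric $2\kappa$-fold enlargement of a component of $O_y$. Such points $z$ have total measure at most $2\kappa$ times that of $O_y$. Integrating over levels proves the first claim.

Taking $\kappa=\sqrt{n/n'}$ gives the bound for $B$. For $A$, take a family feasible at $n'$ and shrink each $h_j\ell_j^2$ by the factor $n'/n$. The result is feasible at $n$. ∎

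### Appendix B. Proof of the Lower Bound in Theorem 1

We use the following observation three times. Suppose one prior is supported on null distributions, another gives probability at least $1/2$ to $\{R\ge\varepsilon\}$, and the induced laws of the sample are within $1/4$ in total variation. Then $\rho_n\ge\varepsilon$. Otherwise some test would reject with probability at most $0.1$ under the first prior and at least $0.45$ under the second.

Any $1$-Lipschitz function $H$ on $K$ that vanishes at both endpoints equals $H_F$ for a distribution $F$ on $[a,b]$. Its likelihood ratio with respect to $F_M$ is $1+H'(Q(\theta))$, and equals $1$ at $b$.

**The term $1/n$.** Let $\bar z$ be the midpoint of $Z$, and take $z<\bar z$. If $t(z)>\bar z$, then $r_{\delta_{\bar z}}(z)=\bar z-z$. Otherwise $r_{\delta_1}(z)\ge1-\bar z\ge\bar z-z$. So $R(M,\delta_\theta)\gtrsim1$ for some $\theta\in\{\bar z,1\}$.

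The distribution $(1-\frac1{4n})\delta_0+\frac1{4n}\delta_\theta$ has regret $R(M,\delta_\theta)/(4n)$. Its sample law is within $1/4$ of that of the null distribution $\delta_0$. Hence $\rho_n\gtrsim1/n$.

**The term $A_n$.** Take a feasible family and shrink each $h_j\ell_j^2$ by the factor $1/128$. Let $I_j\times J_j$, $h_j$, $\ell_j$ and $m_j$ now refer to the shrunken cells.

Let $\phi_j$ be the continuous piecewise linear function that vanishes outside the interior of $I_j$ and takes the values $2h_j\ell_j/m_j$ and $-2h_j\ell_j/m_j$ at the first and third quartiles of $I_j$. On $I_j$, $|\phi_j'|=8\ell_j/m_j\le1$. For signs $\sigma_j\in\{-1,1\}$, let $F_\sigma$ have excess demand $\sum_j\sigma_j\phi_j$.

By (1), $g\le h_j\ell_j$ on cell $j$. For $z\in J_j$, evaluate (3) at the quartile of $I_j$ where excess demand is positive. Do this for both $\sigma$ and $-\sigma$ and add. The last terms of (3) cancel, leaving
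$$r_{F_\sigma}(z)+r_{F_{-\sigma}}(z)\ge2h_j\ell_j .$$
So $\int r_{F_\sigma}\ge\sum_jh_j\ell_j^2$ for at least half of the sign vectors.

Put $\alpha_j=\int(\phi_j')^2=64h_j\ell_j^2/m_j^2$, so that $n^2\sum\alpha_j^2\le1/4$. For independent uniform sign vectors $\sigma,\sigma'$, the chi-square divergence of the mixture from $F_M^{\otimes n}$ is
$$\mathbb E\Big(1+\sum_j\sigma_j\sigma_j'\alpha_j\Big)^n-1\le\prod_j\cosh(n\alpha_j)-1\le e^{1/8}-1<\frac14 .$$
Total variation is at most half the square root of this, so it is below $1/4$. Hence $\rho_n\gtrsim A_n$.

**The term $B_n$.** *Priors.* Let $\nu=5+\lceil2\log_2n\rceil$ and $y_*=1/(4\nu^2)$. Following Juditsky and Nemirovski (2002), we construct probability measures $\mu_0$ on $[-1,0]$ and $\mu_1$ on $[-1,0]\cup\{y_*\}$ with the same first $\nu$ moments and with $\mu_1(\{y_*\})\ge3/4$.

Take the nodes $y_i=(\cos(i\pi/\nu)-1)/2$ for $0\le i\le\nu$. Lagrange interpolation gives weights $\lambda_i$, of sign $(-1)^i$, such that $f(y_*)=\sum\lambda_if(y_i)$ for all polynomials of degree at most $\nu$. Taking $f=1$ gives $\sum\lambda_i=1$. Taking for $f$ the Chebyshev polynomial of degree $\nu$ in $1+2y$ gives
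$$\sum_i|\lambda_i|=\cosh\big(\nu\operatorname{arccosh}(1+2y_*)\big)\le\cosh1<\frac53 .$$
Thus $\sum\lambda_i^+\delta_{y_i}$ and $\delta_{y_*}+\sum\lambda_i^-\delta_{y_i}$ have the same mass, at most $4/3$. Normalizing them gives $\mu_0$ and $\mu_1$.

Tile each pool $(\alpha,\beta)$ by the intervals $[\alpha+h,\alpha+2h]$ and $[\beta-2h,\beta-h]$, where $h=(\beta-\alpha)2^{-i}$ and $i\ge2$. Retain the tiles of length at least $1/n$. There are at most $n$ of them.

On a retained tile $I$ with midpoint $q_I$, let $H$ be the tent function with
$$H(q_I)=\xi_I\beta_I,\qquad\beta_I=\tfrac12\sqrt{|I|/n},$$
and let $H=0$ elsewhere. Its slopes on $I$ are $\pm\xi_I(n|I|)^{-1/2}$, so it defines a distribution whenever all $|\xi_I|\le1$. Draw the $\xi_I$ independently, all from $\mu_0$ or all from $\mu_1$. By Lemma 2(i), the first prior is supported on null distributions.

*Total variation.* The assignment of observations to tiles has a law that does not depend on $\xi$. Condition on it, and let $n_I$ be the count in $I$. The only remaining information consists of $n_I$ signs for each tile, recording the half in which each observation lies. Under either prior, the sign vectors of different tiles are independent.

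Expand the two mixture densities for tile $I$ in products of signs. Terms of degree at most $\nu$ agree. By orthogonality and Cauchy–Schwarz, the squared total variation for that tile is at most
$$\sum_{j>\nu}\binom{n_I}{j}(n|I|)^{-j}.$$
Since $\mathbb E\binom{n_I}{j}\le(n|I|)^j/j!$, this has expectation at most $2^{1-\nu}$. Summing over tiles, the total variation between the two sample laws is at most $n2^{(1-\nu)/2}\le1/4$.

*Regret.* We have $H=0$ on $T$ and $\beta_I\le d(q_I)$. If $\xi_I=y_*$, then (2) and (3) give
$$r_F(z)\ge f_I(z):=\big[y_*w(q_I)\beta_I-2g(z,q_I)\big]_+ .$$
Let $Y=\int\max_If_I$, and choose a maximizing tile $I(z)$ for each $z$. Under the second prior, $\int f_{I(z)}(z)\mathbf 1\{\xi_{I(z)}\ne y_*\}\,dz$ has mean at most $Y/4$. By Markov's inequality, $\int r_F\ge Y/2$ with probability at least $1/2$.

It remains to compare $Y$ with $B_n$. Take $q$ with $d(q)\ge4/n$, and consider the two neighbors of a tile containing $q$. Each has length at least $d(q)/4$, so it is retained. Their midpoints lie on opposite sides of $q$, within distance $2d(q)\le2q$. Since $qw(q)$ is constant on the pool, both have $w(q_I)\ge w(q)/3$. Since $g(z,\cdot)$ is affine on the pool, one has $g(z,q_I)\le g(z,q)$. For that tile,
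$$f_I(z)\ge\frac{y_*}{12}\omega_n(q)-2g(z,q).$$
Lemma 3, together with $\omega_n\le2/n$ on $\{d<4/n\}$, now gives
$$Y\ge2\Gamma\Big(\frac{y_*}{24}\omega_n\mathbf 1_{\{d\ge4/n\}}\Big)\ge\Big(\frac{y_*}{24}\Big)^2\Big(B_n-\frac2n\Big).$$
As $y_*\asymp L^{-2}$ and $\rho_n\gtrsim1/n$, we conclude that $\rho_n\gtrsim B_n/L^4$. ∎

### Appendix C. Proof of the Upper Bounds in Theorems 1 and 2

Call distributions $F$ and $G$ *$\tau$-close* if $|\sqrt{F(I)}-\sqrt{G(I)}|\le\sqrt\tau$ for every interval $I$.

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). For intervals they state that, with probability at least $1-2\alpha$, simultaneously for all $I$,
$$|\hat F(I)-F(I)|\le2\sqrt{\max\{\hat F(I),F(I)\}\,\frac{2\log(2n+1)+\log(4/\alpha)}{n}}.$$
So there is an absolute constant $C_0\ge1$ such that, for $\tau=C_0L/n$, the distributions $\hat F$ and $F$ are $\tau$-close with probability at least $0.99$.

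The *interval test* accepts if $\hat F$ is $\tau$-close to some null distribution. Its acceptance region is a projection of a Borel set, hence universally measurable. Its size is at most $0.01$. It rejects with probability at least $0.99$ unless $F$ is $4\tau$-close to a null distribution.

In C.1–C.4 all distributions, including those in the interval test, are supported on $[a,b]$. We remove this restriction in C.5.

#### C.1. Consequences of Closeness

Suppose $F$ is $4\tau$-close to a null $G$, and write $H=H_F$. Fix $u\in T$ and $q\in K$. By Lemma 2, the $G$-mass of ranks in $(u,q]$ is at most $q-u$ if $q>u$. The $G$-mass of ranks in $(q,u]$ is at least $u-q$ if $q<u$. Also $D_G(p(u))=u$. Closeness therefore gives
$$H(q)-H(u)\le4\sqrt{\tau|q-u|}+4\tau,\qquad|H(u)|\le4\sqrt{\tau u}+4\tau. \tag{4}$$

Let $H^\circ$ equal $H$ on $T$ and interpolate linearly across each pool. Then
$$H-H^\circ\le8\sqrt{\tau d}+4\tau, \tag{5}$$
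$$|H^\circ(q)-H^\circ(q')|\le12\sqrt{\tau|q-q'|}+12\tau,\qquad|H^\circ(q)|\le4\sqrt{\tau q}+4\tau. \tag{6}$$
For (5), average (4) over the two ends of a pool, using the interpolation weights. For the first part of (6), split $[q,q']$ at its first and last points in $T$, if any, and apply (4) to each of the at most three pieces. A piece inside a pool carries a proportional share of the pool's increment. The second part follows from concavity of the square root.

Set $\eta=10^4\tau$. If $|K|<\eta$, then (4) and $H(1)=0$ give $H\lesssim\tau$ on $K$ and $|H|\lesssim\tau$ on $T$. By (3), $R(M,F)\lesssim\tau$, so the interval test suffices. In C.2–C.4 assume $|K|\ge\eta$.

#### C.2. The Chi-Square Tests

For an interval $I\subseteq K$, let $I^*$ be its closed concentric triple, intersected with $K$. Let $I^*\times J_I$ be the cell of the arc $\mathcal G\cap(I^*\times Z)$, and put
$$\ell_I=|J_I|,\qquad W_I=\max_{I^*\times J_I}(p(q)-z)\le1 .$$
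If $z\notin J_I$, then $s(z)\notin I^*$. So (1) gives, for $q$ in the closure of $I$,
$$g(z,q)\ge|I|\operatorname{dist}(z,J_I). \tag{7}$$

Fix a partition $\mathcal P$ of $(Q(b),1]$ into left-open, right-closed intervals of length at least $\eta$. For $j\ge0$, form $\mathcal P_j$ by cutting each $I\in\mathcal P$ with $2^{-j}|I|\ge\eta$ into $2^j$ equal pieces, and omitting the other members of $\mathcal P$. A piece $E\subseteq I$ receives weight $W(E)=W_I$.

Transform each observation into a randomized rank $U_i$. If $Q(\theta_i)\in(\alpha,\beta]$ for a pool $(\alpha,\beta)$, draw $U_i$ uniformly on that pool. Otherwise set $U_i=Q(\theta_i)$. Then $\mathbb P(U_i\le q)=q+H^\circ(q)$ on $K$.

Let $\Delta(E)=\mathbb P(U_i\in E)-|E|$, the increment of $H^\circ$ over $E$. Under the null, $\Delta(E)=0$. If $F$ is $4\tau$-close to a null distribution, (6) and $|E|\ge\eta$ give
$$|\Delta(E)|\le|E|/8. \tag{8}$$

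Define
$$\Phi_j(u)=\Big(W(E)\,\frac{\mathbf 1_E(u)-|E|}{\sqrt{|E|}}\Big)_{E\in\mathcal P_j},\qquad\hat{\mathcal E}_j=\frac1{n(n-1)}\sum_{i\ne i'}\langle\Phi_j(U_i),\Phi_j(U_{i'})\rangle.$$
The mean of $\hat{\mathcal E}_j$ is $\mathcal E_j=\sum_{E\in\mathcal P_j}W(E)^2\Delta(E)^2/|E|$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $\Phi_j(U_1)$. Under (8), $\Sigma\preceq2\operatorname{diag}(W(E)^2)$. With $\Omega=\sum_{I\in\mathcal P}W_I^4$, it follows that
$$\operatorname{Var}\hat{\mathcal E}_j=\frac4n\mu^\top\Sigma\mu+\frac{2\operatorname{tr}\Sigma^2}{n(n-1)}\le\frac{8\mathcal E_j}n+\frac{16\cdot2^j\Omega}{n^2}.$$

Put $\gamma=2000\sqrt{1+\Omega}/n$. Reject if the interval test rejects, or if $\hat{\mathcal E}_j>2^{3j/4}\gamma$ for some $j$. By Chebyshev's inequality, the size is at most
$$0.01+\frac{16}{2000^2}\sum_{j\ge0}2^{-j/2}<0.02 .$$
If (8) holds and $\mathcal E_j>2^{1+3j/4}\gamma$ for some $j$, the acceptance probability is at most $16/2000+16/2000^2<0.01$.

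The test therefore rejects with probability at least $0.99$, unless $F$ is $4\tau$-close to a null distribution and
$$\mathcal E_j\le2^{1+3j/4}\gamma\quad\text{for all }j. \tag{9}$$

#### C.3. Regret of the Remaining Distributions

**Lemma 4.** *If $F$ is $4\tau$-close to a null distribution and satisfies (9), then*
$$R(M,F)\lesssim\sum_{I\in\mathcal P}|I|\ell_I^2+\frac{\sqrt\Omega}{n}+LB_n+\frac{L^2}n .$$

*Proof.* Let $H_0$ be the linear interpolant of $H^\circ$ at the endpoints of $\mathcal P$. By (8), (9) and (6),
$$|H_0'|\le\tfrac18,\qquad\int_Kw^2(H_0')^2\le2\gamma,\qquad|H_0(q)|\le4\sqrt{\tau q}+4\tau. \tag{10}$$

Let $v_{I,j}$ be the largest $|\Delta(E)|$ over pieces $E\in\mathcal P_j$ inside $I$, or zero if there are none. Put $v_I=\sum_{j\ge1}v_{I,j}$. On $I$, the interpolants at levels $j-1$ and $j$ differ by at most $v_{I,j}$. The finest pieces are shorter than $2\eta$, so (6) bounds the remaining error by $C\tau$. Together with (8), this gives
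$$|H^\circ-H_0|\le v_I+C\tau\ \text{ on the closure of }I,\qquad v_I\le|I|/8. \tag{11}$$
Moreover, $\sum_IW_I^2v_{I,j}^2/|I|\le2^{-j}\mathcal E_j\le2^{1-j/4}\gamma$. Minkowski's inequality yields
$$\sum_IW_I^2v_I^2/|I|\lesssim\gamma. \tag{12}$$

Fix $z$, and a maximizer $q$ in (3) with $p(q)\ge z$. For a function $f$ on $K$, write
$$\Lambda_z(f)=(p(q)-z)f(q)-(t(z)-z)f(s(z))-\tfrac13g(z,q).$$
Then $r_F(z)=\Lambda_z(H-H^\circ)+\Lambda_z(H_0)+\Lambda_z(H^\circ-H_0)$. We bound the three terms by functions of $z$ alone and integrate.

*First term.* The function $H-H^\circ$ vanishes at $s(z)$. Use (5), the inequalities $p(q)-z\le w(q)+|\zeta(q)-z|$ and $8\sqrt{\tau d}\le d/6+96\tau$, and (2). They give
$$\Lambda_z(H-H^\circ)\le\frac16\sup_{u\in K}\Big[48w(u)\sqrt{\tau d(u)}-g(z,u)\Big]+100\tau .$$
By Lemma 3, the integral of the right side is $\lesssim LB_n+\tau$.

*Second term.* The derivative of $u\mapsto(p(u)-z)H_0(u)$ is
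$$wH_0'+(\zeta-z)H_0'+p'H_0 .$$
Between $s(z)$ and $q$, the middle term integrates to at most $g(z,q)/8$. Since $|p'(u)|\le1/u$, (10) gives
$$|p'H_0|\le8\tau|p'|+4\sqrt{\tau/u}\,\mathbf 1_{\{u\ge\tau\}}.$$
Set $\phi(u)=w(u)|H_0'(u)|+4\sqrt{\tau/u}\,\mathbf 1_{\{u\ge\tau\}}$. Using (1), $\int|p'|\le1$ and $\frac13-\frac18\ge\frac15$, we obtain
$$\Lambda_z(H_0)\le8\tau+\int_K\Big(\phi(u)-\frac{|\zeta(u)-z|}5\Big)_+du .$$
The integral over $z$ is at most $8\tau+5\int\phi^2\lesssim\gamma+\tau L$.

*Third term.* If $q$ lies in the closure of $I$, then $p(q)-z\le W_I+\operatorname{dist}(z,J_I)$. If $s(z)$ lies in the closure of $I$, then $z\in J_I$ and $t(z)-z\le W_I$. So (7) and (11) give
$$\Lambda_z(H^\circ-H_0)\le C\tau+2\sum_{I\in\mathcal P}\Big(W_Iv_I-\frac{|I|}5\operatorname{dist}(z,J_I)\Big)_+ .$$
Each summand has integral at most
$$W_Iv_I\ell_I+\frac{5W_I^2v_I^2}{|I|}\le|I|\ell_I^2+\frac{6W_I^2v_I^2}{|I|}.$$
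Now apply (12), add the three bounds, and use Lemma 1. ∎

#### C.4. Choice of Partition

Both partitions are built by repeated bisection of $K$, never bisecting an interval shorter than $2\eta$. There are $\lesssim L$ generations.

Divide each generation into four classes according to position modulo $4$. Within a class, the triples $I^*$ are disjoint. Writing $o_I$ for the oscillation of $p$ on $I^*$, each class therefore has $\sum\ell_I\le1$ and $\sum o_I\le1$. The final intervals shorter than $2\eta$ belong to one generation, so they contribute at most $8\eta$ to $\sum|I|\ell_I^2$.

*For Theorem 2.* Let $\delta=n^{-6/5}$. Bisect $I$ whenever $|I|\ge2\eta$ and $|I|\ell_I^2>\delta$. In the generation of length $h$, at most $\min\{1/h,4\sqrt{h/\delta}\}$ intervals are bisected. Summing over generations shows that $\mathcal P$ has $\lesssim\delta^{-1/3}=n^{2/5}$ members. Hence
$$\sum_{I\in\mathcal P}|I|\ell_I^2+\frac{\sqrt\Omega}n\lesssim n^{-4/5}.$$

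*For Theorem 1.* Let $N=1+nA_n$ and $\delta=1/(nN)$. Bisect $I$ whenever $|I|\ge2\eta$ and $|I|\ell_I^2>\delta W_I^4$. We claim that $\sum W_I^4\lesssim N^2$ over the bisected intervals of any one class.

Those with $\ell_I+o_I>W_I/9$ contribute at most $\sum W_I\le18$. For each of the others, the cell $I^*\times J_I$ has markup
$$m_I=W_I-\ell_I-o_I\ge\tfrac89W_I\ge8\ell_I.$$
Let $Y=\sum m_I^4$ over these intervals, and suppose that $Y>N^2$. Then $1/(n\sqrt Y)<\delta$, so each cell can be shrunk until $h\ell^2=m_I^4/(n\sqrt Y)$. The resulting family is feasible for $A_n$, and its value is $\sqrt Y/n>A_n$. This contradiction proves the claim.

A child's weight is at most its parent's. Summing over classes and generations therefore gives $\Omega\lesssim LN^2$. Consequently,
$$\sum_{I\in\mathcal P}|I|\ell_I^2+\frac{\sqrt\Omega}n\le\delta\Omega+8\eta+\frac{\sqrt\Omega}n\lesssim LA_n+\frac Ln .$$

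Let $e_n$ denote either $n^{-4/5}+LB_n$ or $L(A_n+B_n)+L^2/n$. For distributions on $[a,b]$, we now have a test of size at most $0.02$ with power at least $0.99$ whenever $R\ge Ce_n$. Call it the *restricted test*. In both cases $e_n\gtrsim L^2/n$, and Lemma 3 gives
$$n'e_{n'}\le2ne_n\qquad(1\le n'\le n). \tag{13}$$

#### C.5. Arbitrary Distributions

Let $F$ be arbitrary and $\lambda=D_F(a)$. If $\lambda>0$, let $F^\circ$ be the law of $\min\{\theta,b\}$ conditional on $\theta\ge a$. By Lemma 2, $F^\circ$ is null whenever $F$ is.

Apply the interval test to the full sample, now allowing all null distributions. Also apply the restricted test to the $n'$ observations that are at least $a$, truncated at $b$, provided $n'\ge1$. Given $n'$, these are independent draws from $F^\circ$. Reject if either test rejects. The size is at most $0.03$.

For power, we may assume that $F$ is $4\tau$-close to a null $G$. We first show that prices outside $[a,b]$ add little. By Lemma 2(ii), under $G$ the price $a$ is optimal for unit $z_0$ and the price $b$ is optimal for unit $z_1$.

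Take a price $y\in[z_0,a)$ and put $\mu=F([y,a))$. Optimality of $a$ means $(y-z_0)G([y,a))\le(a-y)D_G(a)$. Closeness gives
$$\sqrt{(y-z_0)\mu}\le\sqrt{(a-y)D_F(a)}+4\sqrt\tau .$$
Hence the gain under $F$ from selling unit $z$ at $y$ rather than $a$ is
$$(y-z_0)\mu-(a-y)D_F(a)-(z-z_0)\mu\le8\sqrt{\tau\mu}-(z-z_0)\mu\le\frac{16\tau}{z-z_0}.$$

For $y>b$, put $\mu=F([b,y))$. Optimality of $b$ and closeness give
$$\sqrt{(y-b)D_F(y)}\le\sqrt{(b-z_1)\mu}+4\sqrt\tau .$$
The gain from selling unit $z$ at $y$ rather than $b$ is
$$(y-b)D_F(y)-(b-z_1)\mu-(z_1-z)\mu\le16\tau+8\sqrt{\tau\mu}-(z_1-z)\mu\le\frac{32\tau}{z_1-z}.$$

Since $D_F=\lambda D_{F^\circ}$ on $[a,b]$ and $r_F\le1$, it follows that
$$r_F(z)\le\lambda r_{F^\circ}(z)+\min\Big\{1,\frac{32\tau}{\operatorname{dist}(z,\{z_0,z_1\})}\Big\},$$
where the first term is absent if $\lambda=0$. Integrating,
$$R(M,F)\le\lambda R(M,F^\circ)+CL^2/n. \tag{14}$$

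Suppose $R(M,F)\ge C'e_n$ for a sufficiently large constant $C'$. Regret is bounded, so (14) forces $n\lambda\ge100$. By Chebyshev's inequality, $n'\ge n\lambda/2$ with probability at least $0.96$. On that event, (13) gives $\lambda e_{n'}\le4e_n$. By (14), $R(M,F^\circ)$ then exceeds the level that the restricted test detects with $n'$ observations. The overall power is at least $0.96\times0.99>0.9$, which proves both upper bounds. ∎

### Appendix D. Proof of Proposition 2

Draw the sample from the null distribution that is uniform on $[1/2,1]$, and write $\hat H=H_{\hat F}$. Fix $z\in[1/4,1/2]$, so that $s=s(z)=1-z$. Let $h=\kappa n^{-1/3}$. Evaluating (3) at $q=s+h$ gives
$$r_{\hat F}(z)\ge\frac{s-h}2\big[\hat H(s+h)-\hat H(s)\big]-\frac h2\hat H(s)-\frac{h^2}2 .$$
By the central limit theorem for binomial variables, $n^{2/3}$ times the right side converges in law to a normal variable with mean $-\kappa^2/2$ and standard deviation $s\sqrt\kappa/2\ge\sqrt\kappa/4$. Fix $\kappa$ so small that this variable exceeds $\kappa^2$ with probability at least $0.45$ for all such $z$.

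By Fatou's lemma, for large $n$ the expected fraction of $z\in[1/4,1/2]$ with $r_{\hat F}(z)\ge\kappa^2n^{-2/3}$ is at least $0.4$. That fraction is then at least $0.2$ with probability at least $1/4$. On this event,
$$R(M_\infty,\hat F)\ge\kappa^2n^{-2/3}/20.$$
A test of size at most $0.1$ must therefore have critical value at least $\kappa^2n^{-2/3}/20$.

Now let $F=(1-\alpha)\delta_0+\alpha\delta_1$. Its regret is $\alpha/4$. Empirical regret is one quarter of the sample frequency of type $1$, so it is unbiased. Choose $\alpha$ with $\alpha/4=\kappa^2n^{-2/3}/40$. By Markov's inequality, the test rejects with probability at most $1/2$. ∎
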